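# Recovering the Stall Time of a Multi-component Matching Queue from Its Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matching queue with a fixed number $K\ge2$ of categories, Poisson arrivals and exponential patience, in the heavy traffic regime where all arrival rates are $n+O(\sqrt n)$. The system is stalled when at least two queues are empty. We ask how well the stall time can be measured by an observer who sees only the times of the matches. On bounded time intervals, we prove that the log-likelihood ratio of the matches against a Poisson process equals $\kappa n$ times the stall time, up to an error of order $n^{1/4}$ in probability. The main term has order $\sqrt n$, and $\kappa\in(0,1]$ is an absolute constant. A recursion in the observed gaps recovers the diffusion-scaled stall time with error of order $n^{-1/4}$, and no estimator attains a better order. If only one queue is initially empty on the diffusion scale, the optimal delay for detecting the first stall has order $\log^2 n$ mean inter-match times.

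## 1 Introduction

We study a station that assembles a product from $K\ge2$ categories of components. Each category has its own arrival stream and its own queue. As soon as one component of every category is present, these components are matched and leave. A component that waits too long abandons.

Some queue is therefore always empty. While exactly one is empty, its category is the bottleneck, and each of its arrivals produces a match. While two or more are empty, no single arrival can produce a match, and we say that the station is *stalled*. The bottleneck can pass from one category to another only through a stall. Our question is how well the stalls can be measured by someone who sees nothing but the finished products.

### 1.1 Motivation

Xie [20] obtained the heavy traffic limit of this system and, in the case without abandonment, exhibited local time terms inside the limiting matching completion process. These terms are the limit of the stall time (Proposition 1). They measure the production lost because two supplies run out together. A downstream customer would like to know this quantity, but usually records only the deliveries.

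There are reasons to doubt that deliveries suffice. When the arrival rates are close to $n$, there are about $n$ matches per unit time and only order $\sqrt n$ stalls. Each stall lengthens one gap between matches by an amount comparable to an ordinary gap. The total deficit has the same order as the Poisson noise.

Moreover, take $K=2$, equal rates and no abandonment. The number of waiting components is then a critically loaded M/M/1 queue whose idle periods have been halved, and the matches are its departures. In a stationary M/M/1 queue, Burke's theorem [6] says that past departures carry no information about whether the server is idle.

### 1.2 Contributions

We work with fixed $K$, a fixed time horizon, and the Markovian assumptions of [20]. Our results are as follows.

(i) The information in the output is proportional to the stall time, path by path. The log-likelihood ratio against a Poisson process is $\kappa\sqrt n\,\Lambda^n(t)+O_P(n^{1/4})$, where $\Lambda^n$ is the scaled stall time and $\kappa>0$ depends on no parameter of the model (Theorem 2(a)).

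(ii) A recursion that uses only $n$ and the past output estimates $\Lambda^n$ with uniform error $O_P(n^{-1/4})$. This order is optimal, with no logarithmic loss (Theorem 2(b), (c)).

(iii) If there is initially a single bottleneck on the diffusion scale, the first stall can be detected with delay of order $(\log^2n)/n$. This order is also optimal (Theorem 8).

(iv) We find the leading term of the relative entropy of the output. It follows that, averaged over the stalled times, the observer's conditional probability of a stall is asymptotically at least $\kappa$, although these times form a fraction of order $n^{-1/2}$ (Theorem 9).

### 1.3 Literature Review

Assembly-like queues go back to Harrison [13], and Gurvich and Ward [10] studied the control of matching queues. The model here is that of Xie [20]; finite buffers were added in [21]. Inference for queues is surveyed in [1].

The closest earlier result is due to Robert [19]. He proved a central limit theorem for power variations of the maximum of two Brownian motions, in which the collision local time appears as a bias. That bias has the same order as the Gaussian error. Proposition 5 below removes the error by averaging over scales, and serves as one input to our proof. The rate $n^{-1/4}$ is familiar from Jacod's estimation of local time [14], where one samples the diffusion whose zeros are being counted. Here that process is never observed.

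Harris and Keane [12] considered a coin that is biased only at the times of a hidden renewal process. They proved singularity with respect to fair tossing when the renewal probabilities are not square summable, as for the zeros of a simple random walk. Levin, Pemantle and Peres [17] studied the reconstruction of the bias. Our target is, in effect, the random number of hidden renewals itself.

Our likelihood resembles the partition function of a disordered pinning model. The proof that $\kappa>0$ borrows the combination of a quadratic test and coarse graining from Giacomin, Lacoin and Toninelli [9]; see also [3, 4]. Cheliotis and den Hollander [7] related such questions to entropies of random words. We also use Barron's likelihood inequality [2], a doubling argument in the manner of Hammersley [11], and Lai's change-of-measure method for detection delays [16].

### 1.4 Organization

Section 2 introduces the model and the estimator. Section 3 states and proves the main theorem. Section 4 treats detection of the first stall, and Section 5 treats the relative entropy. Section 6 concludes. The remaining proofs are in Appendix A.

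**Notation.** Constants $C$ may change from line to line and do not depend on $n$. We write $\xi_n=O_P(a_n)$ if $\xi_n/a_n$ is tight, and "whp" for "with probability tending to one". The unit vectors of $\mathbb R^K$ are $e_i$, their sum is $\mathbf e$, and $\Rightarrow$ denotes weak convergence in the Skorokhod space.

## 2 Stochastic Model

### 2.1 Generator of the Matching Queue

In the $n$th system, category $i$ arrives according to a Poisson process $A_i^n$ of rate $\lambda_i^n$, and each of its waiting components abandons at rate $\delta_i^n$. All these clocks are independent. On the state space $\{q\in\mathbb Z_+^K:\min_iq_i=0\}$, put
$$\chi_i(q)=1\{\min_{j\ne i}q_j>0\},\qquad S(q)=1-\sum_i\chi_i(q).$$
Thus $S$ is the indicator of a stall. The queue length vector $Q^n$ has generator
$$\mathcal A^nf(q)=\sum_i\lambda_i^n\big[f(q+e_i-\chi_i(q)\mathbf e)-f(q)\big]+\sum_i\delta_i^nq_i\big[f(q-e_i)-f(q)\big].\tag{1}$$
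The matching completion process is $R^n(t)=\sum_i\int_0^t\chi_i(Q^n(s-))\,dA_i^n(s)$.

The observer knows $\mathcal G_t^n=\sigma(R^n(s):s\le t)$. Let $\mathcal L^n(t)$ be the density of the law of $R^n$ on $[0,t]$ with respect to a Poisson process of rate $n$, evaluated at the observed path. If $n\alpha^n$ is the predictable $\mathcal G^n$-intensity of $R^n$, then [5]
$$\log\mathcal L^n(t)=\int_0^t\log\alpha^n\,dR^n+n\int_0^t(1-\alpha^n)\,ds.\tag{2}$$

### 2.2 Asymptotic Framework

We use the assumptions of [20] throughout, choosing the time unit so that the constant $\lambda_0$ there equals one.

**Assumption 1** (Initial conditions). $Q^n(0)$ is deterministic and $Q^n(0)/\sqrt n\to x$.

**Assumption 2** (Heavy traffic). For each $i$, $\beta_i^n:=(\lambda_i^n-n)/\sqrt n\to\beta_i\in\mathbb R$ and $\delta_i^n\to\delta_i\in(0,\infty)$.

Define
$$\hat Q^n=\frac{Q^n}{\sqrt n},\qquad \hat A_i^n(t)=\frac{A_i^n(t)-\lambda_i^nt}{\sqrt n},\qquad \hat R^n(t)=\frac{R^n(t)-nt}{\sqrt n},\qquad \Lambda^n(t)=\sqrt n\int_0^tS(Q^n(s))\,ds.$$
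By [20, Theorem 1], its proof and the accompanying moment bounds, $(\hat A^n,\hat Q^n,\hat R^n)\Rightarrow(W,X,R)$, and the suprema of these processes over bounded intervals are bounded in $L^2$. Here $W$ is a standard Brownian motion in $\mathbb R^K$, and
$$U_i(t)=x_i+\beta_it+W_i(t)-\delta_i\int_0^tX_i\,ds,\qquad R=\min_iU_i,\qquad X_i=U_i-R.$$

The drift of $U$ is Lipschitz, so on bounded intervals its law is equivalent to that of $x+W$. In particular, no three coordinates coincide at a positive time. Let $L^{ij}$ be the semimartingale local time of $U_i-U_j$ at zero. Applying Tanaka's formula locally to the two lowest coordinates gives
$$R(t)=\sum_i\int_0^t1\{X_i=0\}(dW_i+\beta_i\,ds)-\Lambda(t),\qquad \Lambda(t)=\frac12\sum_{i<j}\int_0^t1\{X_i=X_j=0\}\,dL^{ij}.\tag{3}$$
The equivalence of laws also gives $P(\Lambda(T)>0)>0$ for every $T>0$.

**Proposition 1.** *We have $(\hat Q^n,\hat R^n,\Lambda^n)\Rightarrow(X,R,\Lambda)$, and $\sup_nE[\Lambda^n(T)^2]<\infty$ for every $T$.*

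### 2.3 The Free Pair and the Estimator

The *free pair* is the system with two categories, unit arrival rates and no abandonment, started empty. Its successive returns to the empty state cut it into i.i.d. *cycles*. These are the excursions of a continuous-time simple random walk. Cycle $m$ begins with a stall of length $\eta_m$, which is exponential with mean $1/2$. Both its duration and its number of matches exceed $z$ with probability at most $Cz^{-1/2}$.

A *word* is a finite nonempty sequence $\omega=(g_1,\dots,g_k)$ of positive numbers, and $|\omega|=k$. Let $\nu_k$ be the law of $k$ independent unit exponentials, and let $\nu=\sum_k\nu_k$. The gaps between matches in cycle $m$, the first measured from the start of the cycle, form a word $\omega_m$. Its density with respect to $\nu$ is
$$w(g_1,\dots,g_k)=2P\big(\Pi(g_1+\dots+g_j)>j\text{ for }1\le j<k,\ \ \Pi(g_1+\dots+g_k)=k\big),\tag{4}$$
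where $\Pi$ is a unit Poisson process. Indeed, one of the two categories leads throughout the cycle, and the matches are the arrivals of the other.

Summing over all ways of cutting a word into any number of consecutive pieces, set
$$Z(\omega)=\sum_{\omega=v_1\cdots v_r}w(v_1)\cdots w(v_r),\qquad F_{a,b}=\log Z(\omega_{a+1}\cdots\omega_b),\qquad F_{a,a}=0.$$
We will show that the following limit in probability exists and is a positive number:
$$\kappa=2\lim_{m\to\infty}F_{0,m}/m.\tag{5}$$

In the $n$th system, let $g_k$ be $n$ times the time between matches $k-1$ and $k$, with $g_1$ measured from time zero. Our estimator is
$$Y_0=1,\qquad Y_k=\sum_{j=0}^{k-1}Y_j\big(w(g_{j+1},\dots,g_k)+n^{-2}\big),\qquad \tilde\Lambda^n(t)=\frac{\log Y_{R^n(t)}}{\kappa\sqrt n}.\tag{6}$$
The term $n^{-2}$ lets the recursion skip, at logarithmic cost, a stretch that the free pair explains poorly.

## 3 Recovery of the Stall Time

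We first state the main result. The rest of the section is devoted to its proof.

**Theorem 2.** *Let $K\ge2$ and $T>0$ be fixed, and let Assumptions 1–2 hold. The constant $\kappa$ in (5) exists and lies in $(0,\infty)$. Moreover:*

*(a)* $\displaystyle\sup_{t\le T}\big|\log\mathcal L^n(t)-\kappa\sqrt n\,\Lambda^n(t)\big|=O_P(n^{1/4})$.

*(b)* $\displaystyle\sup_{t\le T}\big|\tilde\Lambda^n(t)-\Lambda^n(t)\big|=O_P(n^{-1/4})$.

*(c) For every $a>0$ there is a constant $C$ such that, for all $c>0$ and all $\mathcal G_T^n$-measurable estimators $\Lambda_*^n$,*
$$\limsup_{n\to\infty}P\big(\Lambda^n(T)\ge a,\ |\Lambda_*^n-\Lambda^n(T)|\le cn^{-1/4}\big)\le C\sqrt c.$$

We make three comments. First, the estimator needs no knowledge of $K$, $x$, $\beta$ or $\delta$. Second, the restriction $\Lambda^n(T)\ge a$ in (c) is needed because the estimator zero is exact when no stall occurs. Third, the proof of (c) also applies to an observer who is told, in addition, the complete order of all arrivals and abandonments.

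The proof has three ingredients: near additivity of $F$, positivity of its growth rate, and a comparison of the actual system with the free pair.

### 3.1 Near Additivity

We repeatedly use the following form of Markov's inequality (cf. [2]). Suppose that $\xi$ is a random element, $E$ is an event, and the measure $P(E,\xi\in\cdot)$ has density at most $p$ with respect to a measure $\mu$. Then, for every measurable $\psi\ge0$ and $z>0$,
$$P\big(E,\ \psi(\xi)>z\,p(\xi)\big)\le z^{-1}\int\psi\,d\mu.\tag{7}$$

Put $\Delta_{a,b,c}=F_{a,c}-F_{a,b}-F_{b,c}$ for $a<b<c$. This is nonnegative, since $Z(uv)\ge Z(u)Z(v)$. Inequality (7) shows that it is also small.

**Lemma 3.** *There is an absolute constant $C$ such that, for $z\ge0$,*
$$P(|F_{a,a+1}|>z)\le Ce^{-z/C},\qquad P\big(\Delta_{a,b,c}>C\log(c-a)+z\big)\le Ce^{-z/C}.$$
*In particular, the maximum of all $|F_{a,a+1}|$ and $\Delta_{a,b,c}$ with indices at most $M$ is $O_P(\log M)$.*

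**Proposition 4.** *There is a finite constant $\kappa$ such that $\max_{m\le M}|F_{0,m}-\kappa m/2|=O_P(\sqrt M)$.*

### 3.2 Positivity of the Constant

Positivity comes from a property of the diffusion limit. Viewed backwards from a typical point of increase of $\Lambda$, the path $R$ is the minimum of two Brownian motions, so it has a bias on every scale. For a path $f$ and $0<\varepsilon<1$, define
$$\Psi_\varepsilon(f,t)=\frac{3\sqrt\pi}{4\log(1/\varepsilon)}\int_\varepsilon^1h^{-5/2}\int_0^{(t-h)^+}\big[h-(f(s+h)-f(s))^2\big]\,ds\,dh.$$

**Proposition 5.** *As $\varepsilon\downarrow0$, $\sup_{t\le T}|\Psi_\varepsilon(R,t)-\Lambda(t)|\to0$ in probability. This also holds with $\delta=0$. For a standard Brownian motion $B$, $\sup_{0\le v\le1}|\Psi_\varepsilon(B(v+\cdot),1)|\to0$ in probability.*

Thus $\Lambda$ is determined by the past of $R$. We use this only to obtain a reliable test on a block of fixed length. Coarse graining then turns that test into a linear gain of likelihood.

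**Proposition 6.** *The constant $\kappa$ is strictly positive.*

### 3.3 Cycles of the Matching Queue

Let $\bar P$ be the law under which all arrival rates equal $n$ and the other parameters are unchanged. On a fixed horizon $t$, the density $\mathcal D=dP/d\bar P$ satisfies
$$\bar E\mathcal D^2=\exp\Big(t\sum_i\frac{(\lambda_i^n-n)^2}{n}\Big),\qquad E\mathcal D^{-2}=\exp\Big(t\sum_i\frac{(\lambda_i^n-n)^2}{\lambda_i^n}\Big).$$
Both are bounded in $n$. For events on this horizon, the Cauchy–Schwarz inequality gives
$$P(E)\le C\bar P(E)^{1/2},\qquad \bar P(E)\le CP(E)^{1/2}.\tag{8}$$

Whenever we work under $\bar P$, we slow time by the factor $n$ and drop superscripts:
$$Q(s)=Q^n(s/n),\qquad N(s)=R^n(s/n),\qquad I(s)=\int_0^sS(Q(u))\,du=\sqrt n\,\Lambda^n(s/n).$$
Arrival rates are now one, individual abandonment rates are at most $C/n$, and $N$ has intensity $1-S(Q(s-))$.

Add to $N$ those points of an independent unit Poisson process that fall at stalled times. The resulting process $N'$ has intensity one, so it is a unit Poisson process in the full filtration. In particular, $N(nT)\le k_n:=\lceil2nT\rceil$ whp.

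We say that a *cycle* starts at each match that leaves exactly two queues $i,j$ empty. It is *broken* as soon as a component of category $i$ or $j$ abandons or a third queue becomes empty, if this happens no later than the next match that leaves $i$ and $j$ empty. Otherwise it is *completed* at that match, and a new cycle starts at once. Cycles do not overlap.

Until a cycle ends, the matches are those of the free pair driven by $A_i,A_j$. Extend each broken cycle to a full cycle of the free pair, using independent Poisson processes. By the strong Markov property, the resulting pairs $(\omega_m,\eta_m)$ are i.i.d., with the law described in Section 2.3. If only finitely many cycles start, we append independent copies.

From now on, a *stall* is a maximal interval on which $S(Q)=1$. We regard gaps as left-closed, right-open intervals, so every stall lies in one gap. A completed cycle contains exactly one stall, which opens it. All other stalls are *exceptional*. Let $J_n$ be the number of exceptional stalls that begin in $[0,nT]$.

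Finally, let $y(q)$ be the minimum of $\sqrt n$ and the third smallest coordinate of $q$, with $y(q)=\sqrt n$ when $K=2$.

**Lemma 7.** *Under $\bar P$:*

*(a) a cycle that starts in state $q$ is broken with conditional probability at most $C(1+y(q))^{-2/3}$;*

*(b) $J_n=O_P(n^{1/6})$;*

*(c) $\max_{k\le k_n+1}g_k=O_P(\log n)$.*

### 3.4 Proof of Theorem 2

Propositions 4 and 6 give the assertion about $\kappa$.

The ratio of the output likelihoods for $P$ and $\bar P$ is a positive mean-one $\bar P$-martingale, and its reciprocal is a $P$-martingale. By the maximal inequality and (8), its logarithm is $O_P(1)$ uniformly on $[0,T]$. It therefore suffices to prove (a) and (b) under $\bar P$.

*Step 1: an upper bound on the density.* Let $p_k$ be the density of $(g_1,\dots,g_k)$ with respect to $\nu_k$. The following bounds hold conditionally on the past at any match, or at time zero, whatever the state.

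- The next gap $g$ has $\nu_1$-density at most $e^g$, because the intensity of $N$ is at most one.
- Restricted to the event that it contains no stall, the next gap has $\nu_1$-density at most one. On this event it is the waiting time for an arrival to the unique empty queue.
- Restricted to the event that a cycle starts now and is completed, the word of that cycle has $\nu$-density at most $w$.

A *pattern* of size $r$ is a partition of $\{1,\dots,k\}$ into $r$ intervals, each labelled *cyclic*, *clean* or *rough*, where rough intervals are singletons. It *occurs* if the gaps of each cyclic interval form a concatenation of completed cycles and no clean interval contains a stall. Let $V$ be the product of $Z$ over the words of the cyclic intervals, and let $G$ be the sum of the rough gaps.

Apply the three bounds successively, using the strong Markov property, and sum over the ways of cutting the cyclic intervals into cycles. Restricted to the occurrence of a given pattern, $(g_1,\dots,g_k)$ then has density at most $Ve^G$. By (7), the probability that the pattern occurs and $p_k>n^{3r}Ve^G$ is at most $n^{-3r}$. There are at most $(3k)^r$ patterns of size $r$, and
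$$k_n\sum_{r\ge1}(3k_n/n^3)^r\to0.$$

*Step 2: a lower bound on the density.* Keeping only some terms in (6) gives $Y_k\ge n^{-2r}V$ for every pattern. Since $\int w\,d\nu=1$, induction also gives
$$\int Y_k\,d\nu_k\le(1+k_n/n^2)^k\le C,\qquad k\le k_n.\tag{9}$$
By (7), whp $Y_k\le n^2p_k$ for all $k\le k_n$. Hence whp, for all $1\le k\le k_n$ and all occurring patterns,
$$n^{-2r}V\le Y_k\le n^2p_k\le n^{3r+2}Ve^G.\tag{10}$$

*Step 3: choice of the pattern.* Fix $s\le nT$. Let $k=N(s)$, and let $m(s)$ be the number of cycles started by time $s$. Label as cyclic the maximal runs of cycles completed by time $s$. Label as rough the other gaps among the first $k$ that contain a stall. Label as clean the maximal runs of the remaining gaps.

There are at most $J_n+1$ rough intervals. Each cyclic interval is either last or followed by a rough one, and no two clean intervals are adjacent. Thus $r\le4J_n+7$.

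All but at most $J_n+1$ of the first $m(s)$ cycles belong to cyclic intervals. Lemma 3 therefore gives $\log V=F_{0,m(s)}+O_P((J_n+1)\log n)$, uniformly in $s$.

At the $k$th match the output likelihood equals $p_k$. By (2), its logarithm has slope in $[0,1]$ between matches in the slowed time scale. Combining these facts with (10) and Lemma 7, we obtain, uniformly in $s\le nT$,
$$\log\mathcal L^n(s/n)=F_{0,m(s)}+O_P(n^{1/6}\log n),\qquad \log Y_{N(s)}=F_{0,m(s)}+O_P(n^{1/6}\log n).\tag{11}$$

Every stall lies in one gap, and $\max_{m\le k_n}\eta_m=O_P(\log n)$. So we also have, uniformly in $s$,
$$I(s)=\sum_{m\le m(s)}\eta_m+O_P(n^{1/6}\log n).$$
Proposition 1 gives $I(nT)=O_P(\sqrt n)$, and the law of large numbers then gives $m(nT)=O_P(\sqrt n)$. Kolmogorov's inequality and Proposition 4 now yield
$$\sup_{s\le nT}\big|I(s)-m(s)/2\big|=O_P(n^{1/4}),\qquad \sup_{s\le nT}\big|F_{0,m(s)}-\kappa m(s)/2\big|=O_P(n^{1/4}).\tag{12}$$
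Together, (11) and (12) prove (a) and (b).

*Step 4: optimality.* Under $\bar P$, condition on the ordered sequence of all arrivals and abandonments, with their categories, and on all match times. This fixes $\Lambda_*^n$. The holding times belonging to different gaps remain independent, so $I(nT)$ is a sum of conditionally independent contributions from the gaps.

Call a gap *short* if it has length in $[1,2]$, ends by time $nT$, starts in a stalled state with $|q|\le n^{2/3}$, and consists of exactly two holding times. The second state is not stalled, because it is left by a match. For large $n$, both total jump rates lie in $[K,K+1]$. The stall time in a short gap of length $g$ therefore has conditional density proportional to $e^{bv}$ on $[0,g]$, for some $|b|\le1$. This density is at most $e^2$.

The Kolmogorov–Rogozin inequality [18] implies that a sum of $M$ independent variables with densities bounded by $e^2$ lies in any given interval of length $\ell\ge1$ with probability at most $C\ell/\sqrt M$. Adding further independent variables preserves the bound. If there are $M$ short gaps, the conditional probability of $|\Lambda_*^n-\Lambda^n(T)|\le cn^{-1/4}$ is thus at most $Ccn^{1/4}/\sqrt M$ for large $n$.

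It remains to bound $M$ from below. Consider a cycle that starts with $|q|\le n^{2/3}$. Given the past, with probability at least $c_1=\int_1^2ge^{-(K+1)g}\,dg$ its first two events are arrivals to the two empty queues and take total time in $[1,2]$.

Outside an event of vanishing probability, $\Lambda^n(T)\ge a$ implies that more than $a\sqrt n+1$ cycles start by time $nT$, all from such states. This follows from (12) and Proposition 1. The martingale law of large numbers then gives $M\ge c_1a\sqrt n/2$, again outside an event of vanishing probability. The event in (c) therefore has $\bar P$-probability at most $Cc+o(1)$, and (8) completes the proof. ∎

## 4 Detection of the First Stall

Suppose that the system starts with a single bottleneck. Let $\tau^n$ be the first time at which it is stalled. An observer wants to raise an alarm soon after $\tau^n$, but not before. We use the recursion (6) and set
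$$\theta^n=\inf\{t:Y_{R^n(t)}\ge n^2\}.$$

**Theorem 8.** *Under the assumptions of Theorem 2, suppose that exactly one coordinate of $x$ is zero.*

*(a) We have $P(\theta^n\le\tau^n\wedge T)\to0$ and*
$$(\theta^n-\tau^n)^+\,1\{\tau^n\le T\}=O_P(n^{-1}\log^2n).$$

*(b) There is a constant $C$ such that, for all $c>0$ and all $\mathcal G^n$-stopping times $\theta_*^n$,*
$$\limsup_{n\to\infty}P\big(\tau^n\le T,\ \tau^n\le\theta_*^n\le\tau^n+cn^{-1}\log^2n\big)\le Cc^{1/4}.$$

In classical change-point problems, information accumulates linearly and the corresponding delay is of order $\log n$ observations [16]. Here it accumulates like a local time, which explains the square.

## 5 Convergence of the Relative Entropy

Theorem 2(a) has a counterpart for expectations, which yields a statement about recognizing stalls as they happen. Let
$$\varrho^n(t)=P\big(S(Q^n(t))=1\mid\mathcal G_t^n\big).$$

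**Theorem 9.** *Under the assumptions of Theorem 2,*
$$\lim_{n\to\infty}\frac{E\log\mathcal L^n(T)}{\sqrt n}=\kappa\,E\Lambda(T),\qquad \liminf_{n\to\infty}\frac{E\int_0^T\varrho^n(t)\,S(Q^n(t))\,dt}{E\int_0^TS(Q^n(t))\,dt}\ge\kappa.$$
*In particular, $\kappa\le1$.*

The mean of $\varrho^n$ over all of $[0,T]$ has order $n^{-1/2}$, while its mean over the stalled times stays bounded away from zero. For idleness in a stationary M/M/1 queue, the two corresponding means are equal.

## 6 Conclusion

The local time in the heavy traffic limit of a matching queue has a statistical meaning: up to an absolute constant and scaling, it is the log-likelihood ratio of the output against a Poisson process. The estimates behind this identity give the optimal orders for measuring the stall time and for detecting the first stall.

We have not found a closed form for $\kappa$, or the optimal constants in Theorems 2(c) and 8(b). Our proofs also use Poisson arrivals and fixed $K$. Renewal arrivals and a growing number of categories are natural next cases.

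## Appendix A Proofs

### A.1 Proof of Proposition 1

The definitions give
$$\Lambda^n(t)=\sum_i\int_0^t\chi_i(Q^n(s-))\,\big(d\hat A_i^n+\beta_i^n\,ds\big)-\hat R^n(t).$$
The $L^2$ bound follows at once.

Replace $\chi_i$ by $1\wedge(\min_{j\ne i}\hat Q_j^n/\varepsilon)$, a bounded continuous function of $\hat Q^n$. The integrators $\hat A_i^n$ are $L^2$-bounded martingales, so the modified integrals converge jointly with $(\hat Q^n,\hat R^n)$ by [15].

The two integrands differ only when the second smallest coordinate of $\hat Q^n$ is at most $\varepsilon$. Since $X$ spends zero time with two vanishing coordinates,
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}E\int_0^T1\{\text{second smallest coordinate of }\hat Q^n(t)\le\varepsilon\}\,dt=0.\tag{A1}$$
By Doob's inequality we may let $\varepsilon\downarrow0$, and (3) identifies the limit. ∎

### A.2 Proof of Lemma 3

The integral $\int Z\,d\nu_k$ is the probability that the $k$th match of the free pair ends a cycle, so it is at most one.

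Let $u=\omega_{a+1}\cdots\omega_b$ and $v=\omega_{b+1}\cdots\omega_c$. The pair $(u,v)$ has density at most $Z(u)Z(v)$ with respect to $\nu\otimes\nu$. Apply (7) with $\psi(u,v)=Z(uv)|u|^{-2}|v|^{-2}$, whose integral is at most $(\pi^2/6)^2$. This gives
$$P\big(\Delta_{a,b,c}>4\log|uv|+z\big)\le Ce^{-z}.$$
A union bound over the cycles gives $P(|uv|>(c-a)^3e^z)\le Ce^{-z/2}$. This proves the bound on $\Delta$.

A single word $u$ has density $w\le2$. Apply (7) with $\psi(u)=|u|^{-2}$ and with $\psi(u)=Z(u)|u|^{-2}$. Outside an event of probability $Ce^{-z}$,
$$e^{-z}|u|^{-2}\le w(u)\le Z(u)\le2e^z|u|^2.$$
This proves the bound on $F_{a,a+1}$. The last assertion follows from a union bound. ∎

### A.3 Proof of Proposition 4

For $j\ge0$, set $D_{0,j}=F_{j,j+1}$, and for $l\ge1$ set
$$D_{l,j}=\Delta_{j2^l,\ j2^l+2^{l-1},\ (j+1)2^l}.$$
For fixed $l$, these variables are i.i.d. in $j$, with $L^2$ norm at most $C(l+1)$ by Lemma 3. Define $\kappa=2\sum_{l\ge0}2^{-l}ED_{l,0}$.

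The value of $F$ on a dyadic interval is the sum of $D$ over all its dyadic subintervals. For $m\le M$, the binary expansion of $m$ cuts $(0,m]$ into at most $1+\log_2M$ maximal dyadic intervals. Joining these with Lemma 3 gives, uniformly in $m\le M$,
$$F_{0,m}=\sum_{l\ge0}\ \sum_{0\le j<\lfloor m2^{-l}\rfloor}D_{l,j}+O_P(\log^2M).$$

By Doob's inequality, the maximum over $m\le M$ of the absolute centered inner sum has $L^2$ norm at most $C(l+1)\sqrt{M2^{-l}}$. These bounds sum to $C\sqrt M$. The mean of the double sum differs from $\kappa m/2$ by at most
$$C\sum_l(l+1)\min(1,M2^{-l})=O(\log^2M).\qquad∎$$

### A.4 Proof of Proposition 5

Convergence in probability is preserved under equivalent laws, so we may take $U=x+W$. Then (3) reads $R=B-\Lambda$ for a Brownian motion $B$. Put
$$H_h(u)=h^{-3/2}\int_{(u-h)^+}^u(R(u)-R(s))\,ds,\qquad \bar H_\varepsilon(u)=\frac1{\log(1/\varepsilon)}\int_\varepsilon^1H_h(u)\,\frac{dh}h.$$

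Apply Itô's formula to $(R((s+h)\wedge t)-R(s))^2$, integrate over $s\in[0,t]$, and use the stochastic Fubini theorem. Since $R$ is Hölder continuous of order $2/5$, we obtain
$$\int_0^{(t-h)^+}\big[h-(R(s+h)-R(s))^2\big]ds=-2h^{3/2}\int_0^tH_h\,dR+O(h^{9/5}).$$
The implied constant is random and uniform in $t\le T$. Hence
$$\Psi_\varepsilon(R,t)=\frac{3\sqrt\pi}2\int_0^t\bar H_\varepsilon\,(d\Lambda-dB)+O\big(1/\log(1/\varepsilon)\big).\tag{A2}$$

*The martingale term.* Fix $u>0$. Almost surely, $R$ agrees near $u$ with a single coordinate $U_i$. The ergodic theorem for Brownian scaling, applied to each $U_i(u-\cdot)-U_i(u)$, gives $\bar H_\varepsilon(u)\to0$ almost surely. Also,
$$|R(u)-R(s)|\le\sum_i|U_i(u)-U_i(s)|,\tag{A3}$$
so $\bar H_\varepsilon(u)$ is bounded in $L^4$, uniformly in $\varepsilon$ and $u$. Thus $E\int_0^T\bar H_\varepsilon^2\,du\to0$, and the martingale term in (A2) tends to zero uniformly in probability.

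*The local time term.* Fix $i<j$ and put $d=x_i-x_j$. For predictable $\Gamma\ge0$, the bridge formula for local time [8] states that
$$E\int_0^T\Gamma\,dL^{ij}=\int_0^TE\big[\Gamma(u)\mid U_i(u)=U_j(u)\big]\,\frac{e^{-d^2/(4u)}}{\sqrt{\pi u}}\,du.\tag{A4}$$
Under this conditioning, no other coordinate equals $U_i(u)$. On $\{X_i(u)=0\}$ we therefore have $R=U_i\wedge U_j$ just before $u$.

The backward increments of $(U_i,U_j)$ over a time $u/2$ have a law that is absolutely continuous with respect to planar Wiener measure. The same ergodic theorem, together with (A4), shows that almost surely, for $d\Lambda$-almost every $u$,
$$\bar H_\varepsilon(u)\to-\int_0^1E[W_1(v)\wedge W_2(v)]\,dv=\int_0^1\sqrt{v/\pi}\,dv=\frac2{3\sqrt\pi}.$$

By (A3), the conditional second moment of $\bar H_\varepsilon(u)$ in (A4) is at most $C(1+d^2/u)$. This is integrable against the weight in (A4), which gives uniform integrability. So the convergence holds in $L^1(dP\,d\Lambda)$, and (A2) proves the first assertion.

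The same argument without the local time term shows that $\Psi_\varepsilon(B,\cdot)\to0$ uniformly on $[0,2]$ in probability. By Hölder continuity, $\Psi_\varepsilon(B(v+\cdot),1)$ differs from $\Psi_\varepsilon(B,v+1)-\Psi_\varepsilon(B,v)$ by $O(1/\log(1/\varepsilon))$, uniformly in $v\le1$. ∎

### A.5 Proof of Proposition 6

*A test on one block.* For $R=W_1\wedge W_2$ we have $\Lambda(1)>0$ almost surely. Fix $a>0$ with $P(\Lambda(1)>2a)>3/4$. Given a counting path $N$, call a time $s$ *flagged* if $\Psi_\varepsilon(f_s,1)>a$, where
$$f_s(t)=b^{-1/2}\big(N(s+bt)-N(s)-bt\big).$$

Let $\gamma\in(0,1)$. The functionals in Proposition 5 are continuous in the uniform norm. By that proposition and Donsker's theorem, we can choose first $\varepsilon$ and then $b\ge1$ so that:

- for the output of the free pair, time zero is flagged with probability at least $1/2$;
- for a unit Poisson process, $[0,b]$ contains a flagged time with probability at most $\gamma$.

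*Coarse graining.* Let $E_\ell$ be the event that $[\ell b,(\ell+1)b]$ contains a flagged time. It depends only on the increments in $[\ell b,(\ell+2)b]$. Define
$$\Phi_J(N)=\sum_{\ell_1,\dots,\ell_J}\ \prod_{j=1}^J\frac{1+\gamma^{-1}1_{E_{\ell_j}}}{2(\ell_j-\ell_{j-1})^2},$$
where $\ell_0=0$ and the sum runs over integers with $\ell_j-\ell_{j-1}\ge2$. Under the Poisson law the factors are independent, so the mean of $\Phi_J$ is at most $(\sum_{d\ge2}d^{-2})^J\le1$.

For the free pair, let $t_0=0$, and let $t_{j+1}$ be the first end of a cycle after $t_j+2b$. The pieces between these times are i.i.d. At time $2b$, the mean number of waiting components is at most $2\sqrt b$. The hitting time estimate for simple random walk then gives $P(t_1>(2+z)b)\le Cz^{-1/2}$. Hence $E\log(1+t_1/b)\le C_0$, where $C_0$ does not depend on $b$ or $\gamma$.

Keep only the term $\ell_j=\lfloor t_j/b\rfloor$ of $\Phi_J$. Its logarithm is at least
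$$\sum_{j=1}^J\Big[\log(1/\gamma)\,1\{t_j\text{ is flagged}\}-\log2-2\log\big(1+(t_j-t_{j-1})/b\big)\Big].\tag{A5}$$
Fix $\gamma$ so that $\frac12\log(1/\gamma)-\log2-2C_0>2$. By the law of large numbers, (A5) exceeds $2J$ whp as $J\to\infty$.

Expression (A5) depends only on the path up to $t_{J+1}$. The number of cycles in $[0,t_1]$ has finite mean. So there is an integer $C_1$ such that the first $m=C_1J$ cycles cover $[0,t_{J+1}]$ whp.

*Comparison with $Z$.* Let $N^{(m)}$ consist of these $m$ cycles followed by an independent unit Poisson process, and let $k=|\omega_1\cdots\omega_m|$. With respect to the product of counting measure and the Poisson law, $(k,N^{(m)})$ has density at most $Z(g_1,\dots,g_k)$. Apply (7) with $\psi=k^{-2}\Phi_J$ and $z=J$. Since $\log k=O_P(\log J)$, whp
$$F_{0,m}\ge\log\Phi_J(N^{(m)})-2\log k-\log J\ge J.$$
Proposition 4 now gives $\kappa\ge2/C_1$. ∎

### A.6 Proof of Lemma 7

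(a) Measure time and arrivals from the start of the cycle. Let $i,j$ be the empty queues, and put $y=y(q)\ge1$ and $\ell=y^{4/3}$. Note that $\ell/n\le\ell/y^2=y^{-2/3}$.

The extended cycle lasts longer than $\ell$ with probability at most $C\ell^{-1/2}$. By Kolmogorov's inequality, some difference $|A_a-A_b|$ reaches $y/2$ by time $\ell$ with probability at most $C\ell/y^2$. Stop at the earliest of that hitting time, the time $\ell$, and the end of the cycle.

Before stopping, $Q_i+Q_j$ follows a single excursion of simple random walk. The height of that excursion, taken as zero after it ends, has mean at most one at every time. An abandonment from $i$ or $j$ by the stopping time therefore has probability at most $C\ell/n$.

A third queue $l$ starts from $q_l\ge y$. Its length is $q_l+A_l-A_i\wedge A_j$ minus its abandonments, which is at most $3q_l/2$ before stopping. Unless an arrival difference reaches $y/2$, emptying it requires at least $q_l/2$ abandonments. By Markov's inequality this has probability at most $C\ell/n$. All four bounds are at most $Cy^{-2/3}$.

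(b) Let $\phi(q)=S(q)(1+y(q))^{-2/3}$. For $\rho>|x|$, let $\zeta$ be the minimum of $nT$ and the first time that $|Q|>\rho\sqrt n$. We claim that
$$\bar E\int_0^\zeta\phi(Q(s))\,ds\le C_\rho n^{1/6}.\tag{A6}$$
The states with $y(q)=\sqrt n$ contribute at most $n^{-1/3}\bar EI(nT)\le Cn^{1/6}$. This proves the claim for $K=2$.

For $K\ge3$, fix distinct $i,j,l$ and put
$$r(q)=\big(c_0+(q_i-q_j)^2+(q_j-q_l)^2+(q_l-q_i)^2\big)^{1/2}.$$
On functions of coordinate differences, the arrival part of the slowed generator (1) is $\mathcal A_0f(q)=\sum_a[f(q+e_a)-f(q)]$. Direct differentiation gives
$$\sum_a\partial_ar=0,\qquad \sum_a\partial_a^2r^{1/3}\ge\tfrac13r^{-5/3}.$$
The third derivatives of $r^{1/3}$ are $O(r^{-8/3})$, uniformly in $c_0$. For a large fixed $c_0$, Taylor's formula therefore gives $\mathcal A_0r^{1/3}\ge\frac17r^{-5/3}$.

Similarly, $|\mathcal A_0r^{-2/3}|\le Cr^{-8/3}$, while $\mathcal A_0|q_i-q_j|=2\cdot1\{q_i=q_j\}$. By the product rule, for a large constant $C_2$ the function $f=|q_i-q_j|r^{-2/3}+C_2r^{1/3}$ satisfies
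$$\mathcal A_0f\ge2\cdot1\{q_i=q_j\}\,r^{-2/3}+r^{-5/3}.$$

The increments of $f$ are $O(r^{-2/3})$. Before $\zeta$, the abandonment part of the generator is thus bounded in absolute value by
$$C\frac{|q|}nr^{-2/3}\le r^{-5/3}+C\frac{|q|^2}{n^2}r^{1/3}\le r^{-5/3}+C_\rho n^{-5/6}.$$
Since $0\le f\le C_\rho n^{1/6}$ up to $\zeta$, Dynkin's formula gives
$$\bar E\int_0^\zeta1\{Q_i=Q_j\}\,r(Q)^{-2/3}\,ds\le C_\rho n^{1/6}.$$
In a stalled state with $y(q)<\sqrt n$, choosing the three shortest queues in order gives $q_i=q_j=0$ and $r^2=c_0+2y(q)^2$. Summing over triples proves (A6).

A stall begins at time zero, at an abandonment from a queue of length one, or at a match. Those of the second kind occur at rate at most $C/n$. By (a), a stall that begins at a match in state $q$ is exceptional with conditional probability at most $C\phi(q)$; this is trivial when $y(q)=0$.

Before $\zeta$, the total jump rate is at most $K+1$ for large $n$. The expected sum of $\phi$ over the states entered before $\zeta$ is therefore at most $1+(K+1)\bar E\int_0^\zeta\phi(Q)\,ds$. So the expected number of exceptional stalls beginning before $\zeta$ is at most $C_\rho n^{1/6}$. Letting $\rho$ grow and using Proposition 1 proves (b).

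(c) From any state, with probability bounded below, every category receives within one time unit a component whose patience exceeds one. A match then occurs within that unit. The gaps thus have uniformly exponential tails, and a union bound applies. ∎

### A.7 Proof of Theorem 8

By (8) on the horizon $T+1$, we may work under $\bar P$, provided that we obtain the bound $C\sqrt c$ in (b). Put $\tau=n\tau^n$.

(a) Restricted to the event that the first $k$ gaps contain no stall, their $\nu_k$-density is at most one. By (9), the probability that this event occurs and $Y_k\ge n^2$ is at most $Cn^{-2}$. Summing over $k\le k_n$ proves the first assertion.

Since only one coordinate of $x$ vanishes, $X$ never has three zero coordinates. Hence $y(Q)\ge n^{1/3}$ throughout $[0,n(T+1)]$ whp. By (A1), the expected time in this interval during which some queue has length one is $o(n)$. So whp no component abandons such a queue. Apart from an event of vanishing probability, on $\{\tau\le nT\}$ the first cycle therefore starts at $\tau$.

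Let $m=\lceil10\kappa^{-1}\log n\rceil$. The first $m$ extended cycles have total duration $O_P(m^2)$. By Lemma 7(a), the probability that $\tau\le nT$ and one of them is broken is at most $Cmn^{-2/9}+o(1)$. If none is broken, they are consecutive, and at their end $Y\ge n^{-2}e^{F_{0,m}}$. By Proposition 4 this exceeds $n^2$ whp.

(b) Put $d=c\log^2n$ and $u=n^{1/3}$, and write the slowed stopping time as $\theta_*(N)$. Proposition 1 gives $\bar P(\tau<u)\to0$.

We first bound the stall time accumulated during the delay. Apply Dynkin's formula to each $|Q_a-Q_b|$ on $[\tau,\tau+d]$. The arrival part of the generator is $2\cdot1\{Q_a=Q_b\}$. The increment of $A_a-A_b$ has mean absolute value at most $\sqrt{2d}$. On $\{\tau\le nT\}$, the expected number of abandonments in this interval is $O(d/\sqrt n)$. Hence $\bar E[I(\tau+d);\tau\le nT]\le C\sqrt d+o(1)$, and
$$\bar P\big(\tau\le nT,\ I(\tau+d)>\tfrac17\log n\big)\le C\sqrt c+o(1).\tag{A7}$$

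Let $i$ be the initially empty queue. The processes $N$, $N'$ and $A_i$ agree on $[0,\tau]$. After $\tau$, each of $N'$ and $A_i$ continues as a unit Poisson process independent of the past. So $(\tau,N')$ and $(\tau,A_i)$ have the same law.

Given the queue, $N'=N$ on $[0,\tau+d]$ with probability $e^{-I(\tau+d)}$. If so, a stopping rule that stops by $\tau+d$ on one path stops at the same time on the other. Therefore
$$\begin{aligned}&\bar P\big(u\le\tau\le nT,\ 0\le\theta_*(N)-\tau\le d,\ I(\tau+d)\le\tfrac17\log n\big)\\&\qquad\le n^{1/7}\,\bar P\big(u\le\tau\le nT,\ 0\le\theta_*(A_i)-\tau\le d\big).\end{aligned}\tag{A8}$$

For $j\ne i$, continue queue $j$ beyond $\tau$ as an integer-valued process $Q_j'$. It gains one at each point of $A_j$, loses one at each point of $A_i$, and has abandonments at rate $\delta_j^n(Q_j')^+/n$. Condition on $A_i$, so that $t=\theta_*(A_i)$ is fixed. The last event in (A8) requires that $u\le t\le nT+d$ and that some $Q_j'$ vanish in $[t-d,t]$.

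Outside an event of probability $O(1/n)$, each arrival process has at most $2u$ points in every subinterval of $[0,nT+d]$ of length $u$, and at most $\log^3n$ points in every one of length $d$. We bound the probability that these estimates hold and $Q_j'$ vanishes in $[t-d,t]$.

Condition also on the past at $t-u$, and let $z=Q_j'(t-u)$. The expected number of abandonments from queue $j$ in $[t-u,t]$ is at most $Cu(z^++u)/n$.

- If $z>4u$, vanishing requires at least $z/2$ abandonments. This has probability at most $Cu/n$.
- If $z\le4u$, an abandonment has probability at most $Cu^2/n$. Without one, vanishing forces the Poisson variable $A_j(t)-A_j(t-u)$ to lie within $2\log^3n$ of a fixed number. This has probability at most $Cu^{-1/2}\log^3n$.

The right side of (A8) is thus $O(n^{1/7-1/6}\log^3n)=o(1)$. Together with (A7), this gives the bound $C\sqrt c+o(1)$ under $\bar P$. ∎

### A.8 Proof of Theorem 9

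Theorem 2(a) and Proposition 1 give $n^{-1/2}\log\mathcal L^n(T)\Rightarrow\kappa\Lambda(T)$. We check uniform integrability. For the lower tail, (7) gives $P(\log\mathcal L^n(T)<-z)\le e^{-z}$.

For the upper tail, the construction of $N'$ shows that $\bar E[f(N)e^{-I(nT)}]\le\bar Ef(N')$ for every nonnegative functional $f$ of the path on $[0,nT]$. Take $f$ to be the likelihood ratio, which has mean one under the Poisson law. Then
$$E\big[\mathcal L^n(T)\,e^{-\sqrt n\Lambda^n(T)}\,\mathcal D^{-1}\big]\le1.$$
Also $E\mathcal D=\bar E\mathcal D^2\le C$. By Markov's inequality, $\log\mathcal L^n(T)-\sqrt n\Lambda^n(T)$ therefore has a uniformly exponential upper tail. The $L^2$ bound in Proposition 1 now proves the first limit.

Next, $|\alpha^n-1|\le\varrho^n+Cn^{-1/2}$ at almost every time, and $a\log a-a+1\le(a-1)^2$ for $a\ge0$. Moreover, $E\int_0^T\varrho^n\,dt=n^{-1/2}E\Lambda^n(T)$. Taking expectations in (2) gives
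$$E\log\mathcal L^n(T)=nE\int_0^T(\alpha^n\log\alpha^n-\alpha^n+1)\,dt\le nE\int_0^T(\varrho^n)^2\,dt+O(1).$$
Finally, $E[\varrho^n(t)^2]=E[\varrho^n(t)S(Q^n(t))]$. Dividing by $nE\int_0^TS(Q^n)\,dt\sim\sqrt n\,E\Lambda(T)$ proves the second assertion. The ratio there is at most one, so $\kappa\le1$. ∎

## References

1. A. Asanjarani, Y. Nazarathy, P. Taylor. A survey of parameter and state estimation in queues. *Queueing Syst.* 97 (2021).
2. A. R. Barron. *Logically Smooth Density Estimation*. Ph.D. thesis, Stanford University, 1985.
3. Q. Berger, H. Lacoin. Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. arXiv:1503.07315.
4. M. Birkner, R. Sun. Disorder relevance for the random walk pinning model in dimension 3. arXiv:0912.1663.
5. P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
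6. P. J. Burke. The output of a queuing system. *Oper. Res.* 4 (1956).
7. D. Cheliotis, F. den Hollander. Variational characterization of the critical curve for pinning of random polymers. *Ann. Probab.* 41 (2013).
8. P. Fitzsimmons, J. Pitman, M. Yor. Markovian bridges: construction, Palm interpretation, and splicing. In *Seminar on Stochastic Processes, 1992*. Birkhäuser, 1993.
9. G. Giacomin, H. Lacoin, F. L. Toninelli. Marginal relevance of disorder for pinning models. *Comm. Pure Appl. Math.* 63 (2010).
10. I. Gurvich, A. Ward. On the dynamic control of matching queues. *Stoch. Syst.* 4 (2014).
11. J. M. Hammersley. Postulates for subadditive processes. *Ann. Probab.* 2 (1974).
12. M. Harris, M. Keane. Random coin tossing. *Probab. Theory Related Fields* 109 (1997).
13. J. M. Harrison. Assembly-like queues. *J. Appl. Probab.* 10 (1973).
14. J. Jacod. Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.* 34 (1998).
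15. T. G. Kurtz, P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19 (1991).
16. T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44 (1998).
17. D. A. Levin, R. Pemantle, Y. Peres. A phase transition in random coin tossing. *Ann. Probab.* 29 (2001).
18. V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.
19. C. Y. Robert. Power variations for a class of Brown–Resnick processes. *Extremes* 23 (2020). arXiv:1802.09226.
20. B. Xie. Multi-component matching queues in heavy traffic. arXiv:2207.11604.
21. B. Xie, J. E. Figueroa-López. An infinitesimal generator approach on weak convergence of regulated multi-class matching systems. arXiv:2507.09789.
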